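\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ec}{\mathsf{E}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{All or nothing: what graph smoothing can restore,\\ and what it cannot}
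\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which information \emph{mean aggregation} can restore on latent space random graphs with a Gaussian kernel. In this model, Keriven showed on two Gaussian examples that linear smoothing gives back part of what is missing from the node features. We treat non-linear Graph Neural Networks (GNNs) of any depth, general (possibly noisy) features, and any latent density that has a finite covariance and is bounded below on some ball. We prove that information is lost in only two ways: an orthogonal factor of the latent variable may be independent of everything else, and the remaining factor may have symmetries, in the generalized sense of Laplacian algebras. As a consequence, a principal component with simple eigenvalue is either recovered perfectly or not predicted better than by its mean, and any non-zero correlation with the features gives perfect recovery. Under a Kalman rank condition on second moments alone, plain GNNs reach the Bayes risk of an oracle that sees the latent variables, for every label. For linear features and a given covariance, Gaussian data are the worst case. Finally, the depth that is needed admits no bound, even in dimension two.
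\end{abstract}

\section{Introduction}

Most Graph Neural Networks (GNNs) are built on \textbf{Message-Passing} (MP): every node repeatedly updates its representation from those of its neighbors. With \textbf{mean aggregation}, a layer reads
\begin{equation}\label{eq:gnn}
h_i^{(\ell+1)}=\Psi_\ell\Big(h_i^{(\ell)},\ \tfrac{1}{\sum_j a_{ij}}\textstyle\sum_j a_{ij}\,\psi_\ell(h_j^{(\ell)})\Big),
\end{equation}
where $a_{ij}$ are the edge weights and $h_i^{(0)}=z_i$ are the node features. Averaging looks like a weak operation. It cannot count neighbors \cite{Xu}, and iterating it makes all nodes alike, which is known as \emph{oversmoothing} \cite{Li}.

Keriven \cite{Keriven} proposed an explanation of why it is nevertheless useful. In his model, each node has a latent variable $x_i\in\RR^d$, the graph is given by a Gaussian kernel on these variables, and the features $z_i=M^\top x_i$ are a lossy projection. Smoothing then \emph{restores some of the lost information}. He proves that one step of linear smoothing can lower the risk for Gaussian data and for a mixture of two Gaussians, and asks for a theory of non-linear GNNs and of more general models. The basic question behind these examples has remained open: \textbf{which part of the lost information can be restored?}

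We answer it for essentially every latent density. In the large graph limit, what a deep GNN knows about a node is a $\sigma$-algebra on $\RR^d$ that is stable under the smoothing operator. We classify all such $\sigma$-algebras (Theorem~\ref{thm:structure}). Although the density may be rough, each of them is generated by \emph{polynomials}: one discards an independent orthogonal factor, and takes the quotient of the other factor by generalized symmetries.

This rigidity has a simple consequence (Theorem~\ref{thm:main}). Let $\Sigma$ be the covariance of $x$. If
\[
\operatorname{rank}\,[M,\Sigma M,\dots,\Sigma^{d-1}M]=d,
\]
then \textbf{nothing is lost}: mean aggregation recovers the whole latent variable, whatever the shape of the density. This is Kalman's observability condition for linear systems \cite{Kalman}. Its appearance is natural for Gaussian data, where smoothing acts linearly on the latent variables. For other densities smoothing acts non-linearly and is not determined by $\Sigma$, yet the same condition is sufficient. A single scalar feature generically satisfies it.

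\paragraph{Related Work} The closest work is \cite{Keriven}. Beneficial smoothing has since been quantified on contextual block models \cite{Wu}, again for linear networks. GNNs are known to converge on large random graphs for many aggregations \cite{Cordonnier}. Keriven and Vaiter \cite{KV} describe the limit function space as the closure of the features under the graph operator and under compositions. Greb\'ik and Rocha \cite{GR} express color refinement on graphons through invariant $\sigma$-algebras, see \cite{Boker} for the link with GNNs. Our Proposition~\ref{prop:limit} adapts these descriptions. They are implicit, and our contribution is to identify the resulting space. The universality theorems for geometric kernels in \cite{KBV,KV} use node identifiers or positional encodings, and that of \cite{Tang} uses a spectral embedding. We use none of these. On finite point clouds, distance-based MP is incomplete \cite{PC}, while higher-order tests are complete \cite{DelleRose}.

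Laplacian algebras were introduced by Mendes and Radeschi \cite{MR1,MR2} in Riemannian geometry, and our Lemma~\ref{lem:laplacian} follows one of their arguments. A key step of our proof is inspired by the bispectral problem of Duistermaat and Gr\"unbaum \cite{DG}, where the eigenvalue in a differential equation is likewise forced to be a polynomial.

\paragraph{Outline} Sec.~\ref{sec:prelim} presents the model, and Sec.~\ref{sec:limit} reduces the problem to invariant $\sigma$-algebras. Sec.~\ref{sec:main} contains the main results with a sketch of proof. Sec.~\ref{sec:depth} examines finite depth. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} The orthogonal projection of $x$ on a subspace $V$ is $x_V$, and $\norm{\beta}_\Sigma^2=\beta^\top\Sigma\beta$. A polynomial $q$ defines a differential operator $q(\partial)$, and $\Delta$ is the Euclidean Laplacian. The Gaussian distribution is $\Nn_{\mu,\Sigma}$.

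\paragraph{Random graph model.} The triples $(x_i,z_i,y_i)\in\RR^d\times\RR^p\times\RR$ are iid copies of a square-integrable triple $(x,z,y)$: latent variable, features, and label. We assume that $z$ and $y$ are independent given $x$. This includes $z=M^\top x$, with or without noise. The distribution $P$ of $x$ is centered, without loss of generality. We put $\Sigma=\EE xx^\top$ and $\Sigma_{xz}=\EE xz^\top$. The following holds throughout.

\begin{assump}\label{ass}
$P$ has a density, which is bounded below by a positive constant on some open ball $\Omega$.
\end{assump}

Every continuous density has this property. With $W(x,t)=e^{-\frac12\norm{x-t}^2}$, the edges are either weighted, $a_{ij}=W(x_i,x_j)$, or conditionally independent Bernoulli variables $a_{ij}=a_{ji}$ with mean $\alpha_nW(x_i,x_j)$, where $\alpha_n\le1$ and $n\alpha_n\to\infty$. This is the kernel of \cite{Keriven} without the additive constant $\epsilon$, which is a technical device there.

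\paragraph{GNNs with mean aggregation.} A GNN of depth $k$ consists of $k$ layers \eqref{eq:gnn}, with $0/0=0$, followed by a readout $\hat y_i=\Psi(h_i^{(k)})\in\RR$. The maps $\psi_\ell,\Psi_\ell,\Psi$ are bounded and continuous, have arbitrary finite widths, and do not depend on $n$.

\paragraph{Risk.} We measure the information available at depth $k$ by the best risk on large graphs:
\[
\Rr_k=\inf_{\text{GNNs of depth }k}\ \lim_{n\to\infty}\EE(y_1-\hat y_1)^2,\qquad \Rr_\infty=\inf_k\Rr_k .
\]
A network may ignore its last layers, so $\Rr_k$ is non-increasing, unlike the risk of repeated linear smoothing. It lies between the risk $\Rr_0$ of the features alone and the oracle risk $\Rr_{\rm Bayes}=\EE(y-\EE[y|x])^2$.

\section{The infinite-depth limit}\label{sec:limit}

On large graphs, one round of mean aggregation becomes the operator
\[
Tg(x)=\frac{1}{d_P(x)}\int W(x,t)g(t)\,dP(t),\qquad d_P(x)=\int W(x,t)\,dP(t).
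\]
We identify $\sigma$-algebras on $\RR^d$ that agree up to $P$-null sets. We say that $\Ff$ is \textbf{invariant} if $Tg$ is $\Ff$-measurable for every bounded $\Ff$-measurable $g$.

For a bounded Borel function $\phi$ of the features, let $\bar\phi(x)=\EE[\phi(z)|x]$. Let $\Ff_0$ be trivial, and let $\Ff_{k+1}$ be generated by all the functions $T(g\bar\phi)$, with $g$ bounded and $\Ff_k$-measurable. This sequence increases, and we denote its limit by $\Ff_\infty$.

\begin{proposition}[Information available to GNNs.]\label{prop:limit}
We have $\Rr_k=\EE(y-\EE[y|z,\Ff_k])^2$ and $\Rr_\infty=\EE(y-\EE[y|\Ff_\infty])^2$. Moreover, $\Ff_\infty$ is the smallest invariant $\sigma$-algebra for which all the $\bar\phi$ are measurable.
\end{proposition}

This is proved in App.~\ref{app:limit}. It remains to understand what $\Ff_\infty$ can be.

\section{Deep smoothing: all or nothing}\label{sec:main}

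We define the Krylov subspace
\[
\Kk=\range\,[\Sigma_{xz},\Sigma\Sigma_{xz},\dots,\Sigma^{d-1}\Sigma_{xz}].
\]
When $\EE[z|x]=M^\top x$ it equals $\range[M,\Sigma M,\dots,\Sigma^{d-1}M]$, since $\Sigma$ is invertible.

\begin{theorem}[All-or-nothing recovery.]\label{thm:main}
There is a subspace $U\subset\RR^d$, which depends only on the distribution of $(x,z)$, such that $\Kk\subset U$, $\Sigma U=U$, and
\begin{equation}\label{eq:linear}
\EE[x|\Ff_\infty]=x_U .
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] For the regression problem $y=x^\top\beta^\star$, we have $\Rr_\infty=\norm{\beta^\star_{U^\perp}}^2_\Sigma$.
\item[(ii)] If $\Kk=\RR^d$, then $\Rr_\infty=\Rr_{\rm Bayes}$ for every label $y$.
\item[(iii)] If $P=\Nn_{0,\Sigma}$ and $z=M^\top x$, then $U=\Kk$ and $\Ff_\infty=\sigma(x_\Kk)$.
\end{enumerate}
\end{theorem}

Let $u$ be an eigenvector of $\Sigma$ with simple eigenvalue. Since $\Sigma U=U$, either $u\in U$ or $u\perp U$. Hence \textbf{the principal component $u^\top x$ is either recovered exactly, or not predicted better than by zero}. The first case occurs as soon as $u^\top x$ is correlated with one feature, however weakly. By (iii), Gaussian data are the least favorable among all densities with a given pair $(\Sigma,M)$, and no weaker condition on this pair can guarantee the conclusion of (ii).

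In the classification example of \cite{Keriven}, $x$ is drawn from $\Nn_{y\mu,\Id}$ with a uniform sign $y$. Then $\Sigma=\Id+\mu\mu^\top$, and $\mu\in\Kk$ whenever $M^\top\mu\ne0$. As $\EE[y|x]=\tanh(\mu^\top x)$, the oracle risk is reached with no condition on the size of $\mu$.

\subsection{The structure theorem and sketch of proof}

Theorem~\ref{thm:main} follows from a complete classification. A \textbf{Laplacian algebra} on a Euclidean space $V$ is an algebra $\Aa$ of real polynomials that contains $1$ and $\norm{x}^2$ and is stable under $\Delta$ \cite{MR1}. The basic example is the algebra of invariants of a compact group of linear isometries. In general, the common level sets of $\Aa$ are smooth, mutually equidistant submanifolds \cite[Thm.~A]{MR2}. They need not be the orbits of a group \cite{Radeschi}. We use these two facts only for interpretation.

\begin{theorem}[Structure of invariant $\sigma$-algebras.]\label{thm:structure}
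A $\sigma$-algebra $\Ff$ is invariant if and only if there are a subspace $V\subset\RR^d$ and a Laplacian algebra $\Aa$ on $V$ such that:
\begin{enumerate}
\item[(a)] $x_V$ and $x_{V^\perp}$ are independent;
\item[(b)] $x_V$ has a $\sigma(\Aa)$-measurable density;
\item[(c)] $\Ff$ is generated by the polynomials $a(x_V)$, $a\in\Aa$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:structure}. The difficulty is to produce any polynomial at all from a purely measure-theoretic hypothesis. Let $\Ec$ be the conditional expectation on $\Ff$ under the measure $d_P\,dP$, for which $T$ is self-adjoint. The key step is the following.

\begin{lemma}\label{lem:key}
If $\Ff$ is invariant, then $m=\Ec\norm{x}^2$ coincides $P$-a.e.\ with a polynomial of degree at most two.
\end{lemma}

The Gaussian kernel turns multiplication by $\norm{x}^2$ into a second-order differential operator. We show that this property survives conditioning. This yields an entire function $\Phi(x,t)$, the conditioned kernel, and a differential operator $D$ such that
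\[
D_x\Phi(x,t)=m(t)\,\Phi(x,t).
\]
An eigenfunction with a large eigenvalue must grow quickly in the complex domain. But $\Phi$ is the kernel of an orthogonal projection, so its growth is limited. Hence $m$ grows polynomially, and Liouville's theorem applies.

Next, positivity of $\Phi$ shows that $m$ is bounded below on all of $\RR^d$, and we deduce that its quadratic part is an orthogonal projector. Its range is $V$. Finally, the projection commutes with the dilations of $V$. This forces $P$ to be a product, and produces the algebra $\Aa$.

\subsection{Exact computation for distinct eigenvalues}

When $\Sigma$ has no repeated eigenvalue, the answer is elementary, even if the features are uncorrelated with $x$.

\begin{corollary}\label{cor:simple}
Assume that $\Sigma$ has distinct eigenvalues, and use its eigenvectors as coordinate axes. There is a smallest coordinate subspace $V$ such that $x_{V^\perp}$ is independent of $(x_V,z)$. Let $G$ be the group of coordinate sign changes $\gamma$ of $V$ such that $(\gamma x_V,z)$ has the distribution of $(x_V,z)$. Then $\Ff_\infty$ is generated by the orbit $Gx_V$.
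\end{corollary}

\paragraph{Mean vs.\ sum.} Sum aggregation differs from mean aggregation by the knowledge of the degree $d_P$. Let $(V,\Aa)$ describe $\Ff_\infty$. If $V=\RR^d$, then $d_P$ is already $\Ff_\infty$-measurable (App.~\ref{app:end}), and appending it to the features changes nothing. If $V\ne\RR^d$, then $d_P$ has a non-constant analytic factor in $x_{V^\perp}$, and is not $\Ff_\infty$-measurable. Hence, on this model, \textbf{degrees bring new information exactly when an independent factor is lost}.

\section{Finite smoothing: how many rounds?}\label{sec:depth}

The subspace $\Kk$ is generated in fewer than $d$ steps, so one could expect $d$ layers to be enough. This is true for Gaussian data, and false in general.

\begin{theorem}[Depth needed for recovery.]\label{thm:depth}\leavevmode
\begin{enumerate}
\item[(i)] Let $P=\Nn_{0,\Sigma}$ and $z=M^\top x$ with $M$ of rank $p$. Put $\Gamma=(\Id+\Sigma^{-1})^{-1}$ and $\Kk_k=\range[M,\Gamma M,\dots,\Gamma^kM]$. Then $z$ and $\Ff_k$ together generate $\sigma(x_{\Kk_k})$, and $\Kk_k=\Kk$ for $k\ge d-p$. For $y=x^\top\beta^\star$, we have $\Rr_k=\min_{u\in\Kk_k}\norm{\beta^\star-u}_\Sigma^2$.
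\item[(ii)] If $P$ has compact support, then $\Ff_k=\Ff_\infty$ for some finite $k$.
\item[(iii)] Let $x=(s,t)\in\RR^2$ have density $1+\frac12\sin(s)\sin(\omega t)$ with respect to $\Nn_{0,\Id}$, where $\omega>0$. Let $z=s$ and $y=t$. Then $\Rr_\infty=0$, but $\Rr_k>0$ for all $k$. For each fixed $k$, $\Rr_k\to\operatorname{Var}(y)=1$ as $\omega\to\infty$.
\end{enumerate}
\end{theorem}

In (iii), each round of smoothing at most doubles the period modulo which $t$ is known. So for any depth there is a smooth planar model on which all GNNs of that depth are nearly useless, while deeper ones are nearly perfect. In particular, no construction with a bounded number of layers could prove Theorem~\ref{thm:main}.

\section{Conclusion and outlooks}

On latent space graphs with a Gaussian kernel, mean aggregation restores everything except an independent factor and generalized symmetries. Second moments suffice to rule out both.

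Our results concern the best fixed network in the large graph limit. They give no rate in $n$, and do not say that gradient descent finds this network. A quantitative version of Theorem~\ref{thm:structure} would be valuable, and Theorem~\ref{thm:depth}(iii) shows that it cannot depend on the dimension alone. Our proof uses the Gaussian kernel in an essential way, and the case of other radial kernels is open. We also do not know whether the depth in Theorem~\ref{thm:depth}(ii) is bounded by a function of $d$.

\begin{thebibliography}{99}\small
\bibitem{Bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.}, 14, 1961.
\bibitem{Boker} J. B\"oker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. \emph{NeurIPS}, 2023.
\bibitem{Chirka} E. M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
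\bibitem{Cordonnier} M. Cordonnier, N. Keriven, N. Tremblay, S. Vaiter. Convergence of message passing graph neural networks with generic aggregation on large random graphs. \emph{JMLR}, 2024.
\bibitem{DelleRose} V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. \emph{NeurIPS}, 2023.
\bibitem{DG} J. J. Duistermaat, F. A. Gr\"unbaum. Differential equations in the spectral parameter. \emph{Comm. Math. Phys.}, 103, 1986.
\bibitem{GR} J. Greb\'ik, I. Rocha. Fractional isomorphism of graphons. \emph{Combinatorica}, 42, 2022.
\bibitem{Kalman} R. E. Kalman. Mathematical description of linear dynamical systems. \emph{SIAM J. Control}, 1, 1963.
\bibitem{Keriven} N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. \emph{NeurIPS}, 2022. arXiv:2205.12156.
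\bibitem{KBV} N. Keriven, A. Bietti, S. Vaiter. On the universality of graph neural networks on large random graphs. \emph{NeurIPS}, 2021.
\bibitem{KV} N. Keriven, S. Vaiter. What functions can graph neural networks compute on random graphs? The role of positional encoding. \emph{NeurIPS}, 2023.
\bibitem{Li} Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. \emph{AAAI}, 2018.
\bibitem{MR1} R. A. E. Mendes, M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. \emph{Geom. Funct. Anal.}, 30, 2020.
\bibitem{MR2} R. A. E. Mendes, M. Radeschi. Maximality of Laplacian algebras, with applications to invariant theory. arXiv:2012.07914.
\bibitem{PC} S. N. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. \emph{Mach. Learn.: Sci. Technol.}, 3, 2022.
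\bibitem{Radeschi} M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. \emph{Geom. Funct. Anal.}, 24, 2014.
\bibitem{Tang} M. Tang, D. L. Sussman, C. E. Priebe. Universally consistent vertex classification for latent positions graphs. \emph{Ann. Statist.}, 41, 2013.
\bibitem{Wu} X. Wu, Z. Chen, W. Wang, A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. \emph{ICLR}, 2023.
\bibitem{Xu} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

We prove Proposition~\ref{prop:limit} in App.~\ref{app:limit}, Theorem~\ref{thm:structure} in App.~\ref{app:structure}, and the other results in App.~\ref{app:consequences}. App.~\ref{app:technical} contains two technical lemmas that are independent of the rest. We often use that a real-analytic function on $\RR^d$ that vanishes $P$-a.e.\ vanishes identically.

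We define
\[
d\nu(t)=e^{-\frac12\norm t^2}dP(t),\qquad L_g(x)=\int e^{x^\top t}g(t)\,d\nu(t),\qquad L=L_1,\qquad d\pi=L\,d\nu=d_P\,dP .
\]
Then $Tg=L_g/L$, and $\pi\le P$ is a finite measure equivalent to $P$. The form $\int hTg\,d\pi=\iint e^{x^\top t}h(x)g(t)\,d\nu\,d\nu$ is symmetric. So the Markov operator $T$ is a contraction of $L^1(\pi)$ and a self-adjoint contraction of $L^2(\pi)$.

By Jensen's inequality $L(x)\ge ce^{-C\norm x}$, so $e^{R\norm{\cdot}}/L\in L^2(\pi)$ for all $R$. Hence for $g\in L^2(\pi)$ the measure $g\nu$ has all exponential moments, and $L_g$ is entire. By uniqueness of the Laplace transform, \emph{$T$ is injective on $L^2(\pi)$}.

Let $\Ff$ be invariant, and let $\Ec$ be the conditional expectation on $\Ff$ under $\pi$. By self-adjointness,
\begin{equation}\label{eq:commute}
\Ec T=T\Ec
\end{equation}
on $L^2(\pi)$, hence on $L^1(\pi)$. The restriction of $T$ to $L^2(\Ff,\pi)$ is self-adjoint and injective, so it has dense range. We also apply $\Ec$ to functions that are only integrable on each member of an increasing sequence of sets of $\Ff$ exhausting $\RR^d$.

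\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

\emph{Convergence.} Fix a GNN, and put $\alpha_n=1$ for weighted edges. Define $H_0(x,z)=z$ and
\[
H_{\ell+1}(x,z)=\Psi_\ell\big(H_\ell(x,z),Tf_\ell(x)\big),\qquad f_\ell(x)=\EE[\psi_\ell(H_\ell(x,z))|x].
\]
We show by induction that $h_1^{(\ell)}\to H_\ell(x_1,z_1)$ in probability. Let $\eta_j=\norm{\psi_\ell(h_j^{(\ell)})-\psi_\ell(H_\ell(x_j,z_j))}$. It is bounded, so $\eta_1\to0$ in $L^2$ by the induction hypothesis. The normalized degree $\hat d=\sum_ja_{1j}/(n\alpha_n)$ is bounded in $L^2$. By exchangeability and symmetry of $a_{ij}$,
\[
\EE\,\tfrac1{n\alpha_n}\textstyle\sum_ja_{1j}\eta_j=\EE\,\hat d\,\eta_1\to0 .
\]
Given $x_1$, the terms $a_{1j}\psi_\ell(H_\ell(x_j,z_j))$, $j\ne1$, are iid with variance $O(\alpha_n)$. Their sum divided by $n\alpha_n$ thus tends to $d_P(x_1)Tf_\ell(x_1)$, and the term $j=1$ is negligible. Likewise $\hat d\to d_P(x_1)>0$. This completes the induction, and the risk tends to $\EE(y-\Psi(H_k(x,z)))^2$.

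\emph{Depth $k$.} Networks can be run in parallel, so the limit outputs $\Psi(H_k)$ form an algebra of bounded functions containing the constants. They are therefore dense in $L^2(\mathcal S_k)$, where $\mathcal S_k$ is the $\sigma$-algebra that they generate. We claim that $\mathcal S_k=\sigma(z)\vee\Ff_k$, which is clear for $k=0$. By the recursion, $\mathcal S_{k+1}$ is generated by $\mathcal S_k$ and the functions $T\EE[H|x]$, where $H$ is a limit output of depth $k$. The map $H\mapsto T\EE[H|x]$ is continuous from $L^2$ to $L^2(\pi)$. By induction, these $H$ have the same closed span as the products $g(x)\phi(z)$ with $g$ bounded and $\Ff_k$-measurable. Hence $\mathcal S_{k+1}=\mathcal S_k\vee\Ff_{k+1}$. This proves the claim and the formula for $\Rr_k$.

\emph{Infinite depth.} Taking $\phi=1$ and passing to the limit in $g$ shows that $\Ff_\infty$ is invariant. Let $\Ec$ be its conditional expectation. Since $T\bar\phi$ is $\Ff_\infty$-measurable, \eqref{eq:commute} gives $T(\bar\phi-\Ec\bar\phi)=0$, so $\bar\phi$ is $\Ff_\infty$-measurable. Conversely, an invariant $\sigma$-algebra that makes all $\bar\phi$ measurable contains every $\Ff_k$, by induction. Finally, for bounded $\Ff_\infty$-measurable $g$, conditional independence gives
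\[
\EE[y\,g\,\phi(z)]=\EE[y\,g\,\bar\phi]=\EE\big[\EE[y|\Ff_\infty]\,g\,\bar\phi\big]=\EE\big[\EE[y|\Ff_\infty]\,g\,\phi(z)\big].
\]
So $\EE[y|z,\Ff_\infty]=\EE[y|\Ff_\infty]$, and we conclude by martingale convergence.\qed

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

Fix an invariant $\Ff$. A function is called \emph{basic} if it is $P$-a.e.\ equal to an $\Ff$-measurable function. We denote by $\Bb$ the algebra of basic real-analytic functions on $\RR^d$. The centering of $P$ is not used before App.~\ref{app:end}.

\subsection{The conditioned kernel}\label{app:fock}

Let $\Hh$ be the real Fock space \cite{Bargmann} of power series $f=\sum_\alpha f_\alpha x^\alpha$ with $\norm f^2=\sum_\alpha\alpha!f_\alpha^2<\infty$. Its elements are entire. The functions $e_x(t)=e^{x^\top t}$ satisfy $\norm{e_x}=e^{\norm x^2/2}$ and $\ip f{qe_x}=q(\partial)f(x)$ for every polynomial $q$. Let $\Dd\subset\Hh$ be the linear span of the functions $qe_x$.

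For bounded $g$, the integral $L_g=\int e_t\,g(t)\,d\nu(t)$ converges in $\Hh$, and
\[
\ip f{L_g}=\int fg\,d\nu=\int (f/L)\,g\,d\pi,\qquad \norm{L_g}^2=\int gTg\,d\pi\le\norm g_{L^2(\pi)}^2 .
\]
By duality, $f/L\in L^2(\pi)$ for all $f\in\Hh$.

Let $\Pi$ be the orthogonal projection of $\Hh$ onto the closure of $\{L_g: g\text{ bounded and basic}\}$. For bounded $g$ and bounded basic $h$, we have $\ip{L_{g-\Ec g}}{L_h}=\int(g-\Ec g)Th\,d\pi=0$. Thus $\Pi L_g=L_{\Ec g}$. Taking adjoints,
\begin{equation}\label{eq:Pi}
\Pi f=L\cdot\Ec[f/L]\quad P\text{-a.e.},\qquad f\in\Hh .
\end{equation}
In particular $\Pi f/L\in\Bb$, and $\Pi f=f$ if and only if $f/L$ is basic.

Define $\Phi(x,t)=\ip{\Pi e_x}{e_t}=\Pi e_x(t)$. It is symmetric, and extends to an entire function on $\CC^{2d}$ with
\begin{equation}\label{eq:growth}
|\Phi(x,\zeta)|\le e^{(\norm x^2+\norm\zeta^2)/2}.
\end{equation}
For each real $x$, \eqref{eq:Pi} shows that $\Phi(x,\cdot)>0$ $P$-a.e., and that $\partial_x^\alpha\Phi(x,\cdot)/L\in\Bb$ for all $\alpha$. For bounded basic $g$, the identity $\Pi L_g=L_g$ gives
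\begin{equation}\label{eq:repr}
\partial^\alpha L_g(x)=\int\partial_x^\alpha\Phi(x,t)\,g(t)\,d\nu(t).
\end{equation}

\begin{lemma}\label{lem:weyl}
If $q$ is a basic polynomial and $f\in\Dd$, then $\Pi(qf)=q\,\Pi f$ and $\Pi(q(\partial)f)=q(\partial)\Pi f$.
\end{lemma}
\begin{proof}
The first identity follows from \eqref{eq:Pi} and analyticity. If $F$ and $qF$ are in $\Hh$, then $\ip{q(\partial)f}F=\ip f{qF}$ for $f\in\Dd$: both sides equal $q(x)F(x)$ for $f=e_x$, and we may differentiate in $x$. With $F=\Pi e_t$ we get
\[
\Pi(q(\partial)f)(t)=\ip f{q\,\Pi e_t}=\ip f{\Pi(qe_t)}=\ip{\Pi f}{qe_t}=q(\partial)\Pi f(t).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Recall that $m=\Ec\norm x^2\in L^1(\pi)$. Let $\Gg$ be the space of basic $g$ such that $g$ and $mg$ are bounded. It is dense in $L^2(\Ff,\pi)$, hence so is $T\Gg\subset\Bb$.

\begin{lemma}\label{lem:nopde}
Let $R$ be a linear differential operator with real-analytic coefficients on $\RR^d$. If $RL_g=0$ for all $g\in\Gg$, then $R(Lb)=0$ for all $b\in\Bb$.
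\end{lemma}
\begin{proof}
Truncating $b$ at the level $\sup_\Omega|b|$ gives a bounded basic function. It is a limit in $L^2(\pi)$ of functions $Tg_j$, $g_j\in\Gg$. By Assumption~\ref{ass}, $L_{g_j}\to Lb$ in $L^2(\Omega,dx)$. So $R(Lb)=0$ on $\Omega$ in the sense of distributions, and everywhere by analyticity.
\end{proof}

\paragraph{Step 1: a basis of derivatives.} Choose $g_1,\dots,g_s\in\Gg$ and a set $I$ of $s$ multi-indices of order at most two such that
\[
\delta=\det(\partial^\alpha L_{g_i})_{\alpha\in I,\,i\le s}\not\equiv0,
\]
with $s$ as large as possible. Border this matrix with a row for another multi-index of order at most two, and with a column for a function $f$. The resulting determinant is a differential operator applied to $f$. It vanishes for $f=L_g$, $g\in\Gg$, by maximality, and thus for $f\in L\Bb$ by Lemma~\ref{lem:nopde}. So for each $b\in\Bb$, on the full-measure set $\{\delta\ne0\}$, there are unique $\lambda_i(x)$ such that
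\begin{equation}\label{eq:lambda}
\partial^\alpha(Lb)(x)=\sum_{i=1}^s\lambda_i(x)\,\partial^\alpha L_{g_i}(x)\qquad\text{for all }|\alpha|\le2 .
\end{equation}
Let $c=(Tg_1,\dots,Tg_s,b)$, and let $O_c(x)\subset\RR^{s+1}$ be the span of the vectors $\partial^\alpha c(x)$, $|\alpha|\le2$. By Leibniz's rule it is also the span of the $\partial^\alpha(Lc)(x)$. Where $\delta\ne0$, it is therefore the hyperplane orthogonal to $(\lambda(x),-1)$, and the $\partial^\alpha(Lc)(x)$ with $\alpha\in I$ are a basis of it.

By Lemma~\ref{lem:jets}, the orthogonal projector $Q_c(x)$ onto $O_c(x)$ is basic. This has two consequences. First, \emph{the $\lambda_i$ are basic}. Second, if $w\in L^1(\pi)$ and $w(x)\in O_c(x)$ a.e., then $\Ec w=\Ec[Q_cw]=Q_c\Ec w$, that is, $\Ec w(x)\in O_c(x)$ $P$-a.e.

\paragraph{Step 2: a differential equation.} By Cramer's rule there is a unique operator $D=\sum_{\alpha\in I}a_\alpha(x)\partial^\alpha$ on $\{\delta\ne0\}$ such that $DL_{g_i}=L_{mg_i}$ for $i\le s$, and the functions $\delta a_\alpha$ are entire.

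Take any $g\in\Gg$. Put $\mathbf g=(g_1,\dots,g_s,g)$ and $c=T\mathbf g$. The function $w=\Delta(Lc)/L=T(\norm\cdot^2\mathbf g)$ is $\pi$-integrable, and $w(x)\in O_c(x)$. By \eqref{eq:commute}, $\Ec w=T(m\mathbf g)$. By Step~1, for $P$-a.e.\ $x$ the vector $L_{m\mathbf g}(x)$ is a linear combination of the $\partial^\alpha L_{\mathbf g}(x)$, $\alpha\in I$. Its first $s$ coordinates show that the coefficients are the $a_\alpha(x)$. Its last coordinate and analyticity then give
\begin{equation}\label{eq:D}
DL_g=L_{mg}\quad\text{on }\{\delta\ne0\},\qquad g\in\Gg .
\end{equation}
Fix a real $x$ with $\delta(x)\ne0$. By \eqref{eq:repr} and \eqref{eq:D}, the basic function $(D_x\Phi(x,\cdot)-m\,\Phi(x,\cdot))/L$ has zero integral against every $g\in\Gg$ under $\pi$. Hence
\begin{equation}\label{eq:eigen}
D_x\Phi(x,t)=m(t)\,\Phi(x,t)\qquad\text{for $P$-a.e. }t .
\end{equation}

\paragraph{Step 3: $m$ is a polynomial.} Fix a real $x_0$ and $0<\rho\le1$ such that $\delta$ has no zero on the closed complex polydisc of center $x_0$ and radius $\rho$. Let $\varphi=\Phi(x_0,\cdot)\not\equiv0$. By \eqref{eq:eigen}, $m$ agrees $P$-a.e.\ with the meromorphic function $D_x\Phi(x_0,\cdot)/\varphi$, which we denote by $m$ from now on. By analytic continuation, first in $t$ and then in $x$, \eqref{eq:eigen} holds for all $x$ in the polydisc and all $t=\zeta\in\CC^d$ with $\varphi(\zeta)\ne0$.

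Fix such a $\zeta$, and let $S(r)$ be the maximum of $|\Phi(\cdot,\zeta)|$ on the polydisc of radius $r$. By Cauchy's inequalities, with $C$ independent of $\zeta$,
\[
|m(\zeta)|\,S(r)\le Ch^{-2}S(r+h),\qquad 0\le r<r+h\le\rho .
\]
Iterating $N$ times with $h=\rho/N$ gives $|m(\zeta)|\le C\rho^{-2}N^2(S(\rho)/S(0))^{1/N}$. We choose $N=1+\lfloor\log(S(\rho)/S(0))\rfloor$. Since $S(0)=|\varphi(\zeta)|$, \eqref{eq:growth} yields
\begin{equation}\label{eq:mbound}
|m(\zeta)|^{1/2}\le C_1\big(C_2+\norm\zeta^2-\log|\varphi(\zeta)|\big).
\end{equation}
All powers of $\log|\varphi|$ are locally integrable, so $m\in L^2_{\rm loc}(\CC^d)$. By the $L^2$ form of Riemann's extension theorem, $m$ is entire.

Fix $\zeta_0$ with $\varphi(\zeta_0)\ne0$. As $\log|\varphi|$ is subharmonic, its mean on the ball $B(\zeta_0,R)$ is at least $\log|\varphi(\zeta_0)|$. By \eqref{eq:mbound}, the mean of $|m|^{1/2}$ on this ball is $O(R^2)$. As $|m|^{1/2}$ is subharmonic and non-negative, it is $O(R^2)$ uniformly on $B(\zeta_0,R/2)$. By Liouville's theorem, $m$ is a (real) polynomial.

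\paragraph{Step 4: its degree.} Now $L_{mg}=m(\partial)L_g$. By \eqref{eq:D} and Lemma~\ref{lem:nopde} applied to $\delta\,(D-m(\partial))$,
\begin{equation}\label{eq:Dm}
D(Lb)=m(\partial)(Lb)\quad\text{on }\{\delta\ne0\},\qquad b\in\Bb .
\end{equation}
Suppose that $m$ has degree $j>2$ and top homogeneous part $m_j$. We apply \eqref{eq:Dm} at a point $x$ to $b=(m-m(x))^j\in\Bb$. The left side vanishes, and the right side is $j!\,L(x)\,m_j(\nabla m(x))$. So $m_j(\nabla m)\equiv0$, and by taking top degrees $m_j(\nabla m_j)\equiv0$. But at a maximizer $\theta$ of $|m_j|$ on the unit sphere, $\nabla m_j(\theta)=j\,m_j(\theta)\theta$, and $m_j$ does not vanish at this vector. This contradiction proves the lemma.\qed

\subsection{The subspace $V$}

Let $x^\top Bx$ be the quadratic part of $m$, with $B$ symmetric, and put $\Ll b=m(\partial)(Lb)/L$.

\begin{lemma}\label{lem:gamma}
For all $b,b'\in\Bb$, we have $\nabla b^\top B\nabla b'=\Ec[\nabla b^\top\nabla b']$. In particular $\nabla b^\top B\nabla b'\in\Bb$.
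\end{lemma}
\begin{proof}
By \eqref{eq:lambda}, $\Delta(Lb)/L=\sum_i\lambda_iT(\norm\cdot^2g_i)$ and $\Ll b=\sum_i\lambda_iT(mg_i)$. The $\lambda_i$ are basic. So $\Delta(Lb)/L$ is integrable on the basic sets $\{\norm\lambda\le R\}$, and \eqref{eq:commute} gives $\Ec[\Delta(Lb)/L]=\Ll b$. We apply this to $bb'$, $b$, $b'$ and $1$, and use the identity
\[
\Ll(bb')-b\,\Ll b'-b'\Ll b+bb'\Ll1=2\,\nabla b^\top B\nabla b'
\]
together with its analogue for $\Delta$, in which $B$ is replaced by $\Id$.
\end{proof}

We know that $m\ge0$ on the support of $P$, but we need a bound on the whole space. We use the classical principle, going back to Barta, that a positive eigenfunction bounds its eigenvalue.

\begin{lemma}\label{lem:below}
The polynomial $m$ is bounded below on $\RR^d$.
\end{lemma}
\begin{proof}
Let $r$ be the largest dimension of the spaces $N(x)=\{\nabla b(x):b\in\Bb\}$. If $r=0$, then $m$ is constant. Otherwise, choose $b_1,\dots,b_r\in\Bb$ whose gradients are independent somewhere, hence on an open set of full measure. There they form a basis of $N(x)$. Their Gram matrix is a.e.\ positive definite, so its conditional expectation is too. By Lemma~\ref{lem:gamma}, this open set contains a point $x_1\in\Omega$ such that $B$ is positive definite on $N(x_1)$.

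Near $x_1$, the orthogonal projector $Q(x)$ onto $N(x)^\perp$ is smooth, and $Q\nabla b=0$ for $b\in\Bb$. The operator $\Ll'=\Ll+\kappa\operatorname{div}(Q\nabla\,\cdot)$ thus agrees with $\Ll$ on $\Bb$. For $\kappa$ large, its principal coefficient $B+\kappa Q(x)$ is positive definite on a small closed ball in $\Omega$, of center $x_1$ and radius $\rho$.

Let $\tau=\rho^2-\norm{x-x_1}^2$ and $\chi=\max(\tau,0)^3\in C^2$. On the ball, the formal adjoint satisfies
\[
\Ll'^*\chi\ \ge\ c\,\tau\norm{x-x_1}^2-C\tau^2\ \ge\ -C'\chi
\]
with $c>0$. The last inequality holds because the middle term is non-negative near the boundary, and $\chi$ is bounded below elsewhere.

Now let $t\in\RR^d$ be arbitrary, and $u=\Phi(\cdot,t)/L\in\Bb$. Then $u>0$ a.e.\ on $\Omega$. Equation \eqref{eq:eigen} holds for all $t$ by analyticity, and with \eqref{eq:Dm} it gives $\Ll u=m(t)u$. Hence
\[
m(t)\int\chi u\,dx=\int u\,\Ll'^*\chi\,dx\ge-C'\int\chi u\,dx,
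\]
and $m(t)\ge-C'$.
\end{proof}

\begin{lemma}\label{lem:V}
There are a subspace $V$ and a point $o\in V$ such that $\norm{x_V-o}^2\in\Bb$ and every $b\in\Bb$ depends only on $x_V$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:below}, $B$ is positive semi-definite, and $m=(x-o)^\top B(x-o)+\text{const}$ for some $o\in V:=\range B$. Let $q_j=(x-o)^\top B^j(x-o)$. Since $q_1\in\Bb$ and $\nabla q_1^\top B\nabla q_j=4q_{j+2}$, Lemma~\ref{lem:gamma} shows that $q_j\in\Bb$ for all odd $j$.

Let $\lambda>0$ be an eigenvalue of $B$, with eigenspace $V_\lambda$. The projector onto $V_\lambda$ is an odd polynomial in $B$, because $B$ has no negative eigenvalue. So $b=\norm{(x-o)_{V_\lambda}}^2\in\Bb$. As $\norm{\nabla b}^2=4b$ is basic, Lemma~\ref{lem:gamma} reads $4\lambda b=4b$. Thus $B$ is the orthogonal projector onto $V$.

For any $b\in\Bb$, Lemma~\ref{lem:gamma} now says that $\norm{(\nabla b)_V}^2$ is basic and equals $\Ec\norm{\nabla b}^2$. Hence $\Ec\norm{(\nabla b)_{V^\perp}}^2=0$, and $(\nabla b)_{V^\perp}\equiv0$ by analyticity.
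\end{proof}

\subsection{End of the proof}\label{app:end}

The operator $T$, the algebra $\Bb$ and Assumption~\ref{ass} are covariant under translations. We move the origin to $o$, and redefine $\nu$, $L$ and $\Pi$ accordingly. Now $\norm{x_V}^2$ is basic. If $\Delta_V$ is the Laplacian of $V$, then
\[
\Delta_V(\norm{x_V}^2f)-\norm{x_V}^2\Delta_Vf=4\,x_V^\top\nabla f+2\dim(V)f .
\]
So Lemma~\ref{lem:weyl} gives
\begin{equation}\label{eq:euler}
\Pi(x_V^\top\nabla f)=x_V^\top\nabla\,\Pi f,\qquad f\in\Dd .
\end{equation}

\paragraph{Independence.} Taking $f=1$ shows that $\Pi1$ depends only on $x_{V^\perp}$. It is not zero, since $\Pi 1=\Phi(0,\cdot)$. On the other hand $\Pi1/L\in\Bb$ depends only on $x_V$. It follows that $L(x)L(0)=L(x_V)L(x_{V^\perp})$. As $L$ is the Laplace transform of $\nu$, the measure $\nu$ is a product, and so is $P$. This is (a).

Since $T\Gg\subset\Bb$ generates $\Ff$, we have $\Ff\subset\sigma(x_V)$. By (a), $T$ acts on functions of $x_V$ as the smoothing operator of the distribution of $x_V$. We may therefore replace $\RR^d$ by $V$ and $P$ by this distribution, the case $V=\{0\}$ being trivial. The results of App.~\ref{app:fock} and \eqref{eq:euler} apply to it.

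\paragraph{The algebra.} We now have $V=\RR^d$. By \eqref{eq:euler}, $\Pi$ preserves the space of homogeneous polynomials of each degree. In particular $\Pi1$ is a non-zero constant, so $L$ is basic. By \eqref{eq:Pi}, a function $f\in\Hh$ is then basic if and only if $\Pi f=f$.

Let $\Aa$ be the algebra of basic polynomials. It contains $1$ and $\norm x^2$, and is stable under $\Delta$ by Lemma~\ref{lem:weyl}. So it is a Laplacian algebra. For bounded basic $g$, we have $\Pi L_g=L_g$, so all the homogeneous components of $L_g$ belong to $\Aa$. Thus $L_g$, $L$ and $Tg$ are $\sigma(\Aa)$-measurable, which gives (c). Applying this to $g=1$, Lemma~\ref{lem:laplacian}(ii) shows that the density of $\nu$ is $\sigma(\Aa)$-measurable, which gives (b).

It remains to move the origin back to the mean $\mu$ of $P$. If a linear form $u^\top x$ is orthogonal to $\Aa$, then $u^\top\mu=0$ by Lemma~\ref{lem:laplacian}(i). So $\mu^\top x\in\Aa$ and $\norm{x-\mu}^2\in\Aa$, and $\Aa$ is still Laplacian for the origin $\mu$.

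\paragraph{Converse.} Assume (a), (b) and (c). By (a) we may again suppose that $V=\RR^d$. For bounded $\sigma(\Aa)$-measurable $g$, the density of $g\nu$ is $\sigma(\Aa)$-measurable. By Lemma~\ref{lem:laplacian}(ii), $L_g$ and $L$ are sums of series of elements of $\Aa$. So $Tg=L_g/L$ is $\sigma(\Aa)$-measurable, as is $d_P=e^{-\norm x^2/2}L$.\qed

\section{Consequences}\label{app:consequences}

In the first two proofs, $(V,\Aa)$ is the pair given by Theorem~\ref{thm:structure} for $\Ff_\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $U=\{u\in V: u^\top x\in\Aa\}$, so that $x_U$ is $\Ff_\infty$-measurable. For $u\in V^\perp$, we have $\EE[u^\top x|\Ff_\infty]=0$ by independence and centering. For $u\in V\cap U^\perp$, the form $u^\top x$ is orthogonal to $\Aa$. We apply Lemma~\ref{lem:laplacian}(i) to the density of $x_V$ multiplied by the indicator of any set of $\sigma(\Aa)$, and obtain again $\EE[u^\top x|\Ff_\infty]=0$. This proves \eqref{eq:linear}.

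Thus $x_{U^\perp}$ is uncorrelated with every square-integrable $\Ff_\infty$-measurable variable. For the variable $x_U$, this gives $\Sigma U\subset U$, hence $\Sigma U=U$. The variable $\EE[z|x]$ is $\Ff_\infty$-measurable by Proposition~\ref{prop:limit} and truncation, which gives $\range\Sigma_{xz}\subset U$. So $\Kk\subset U$. Points (i) and (ii) now follow from Proposition~\ref{prop:limit}, and (iii) from Theorem~\ref{thm:depth}(i).\qed

\subsection{Proof of Corollary~\ref{cor:simple}}

By independence $\Sigma V=V$, so $V$ is a coordinate subspace. Let $\xi_i$ be its coordinates, with variances $\sigma_i^2$. For a quadratic form $q$ on $V$, we have $\ip q{\sum_i\sigma_i^2\xi_i^2}=2\,\EE q(x_V)$. This vanishes for $q\perp\Aa$ by Lemma~\ref{lem:laplacian}(i), so $\sum_i\sigma_i^2\xi_i^2\in\Aa$.

The algebra $\Aa$ is stable under $(a,a')\mapsto\nabla a^\top\nabla a'=\frac12(\Delta(aa')-a\Delta a'-a'\Delta a)$. So it contains all the $\sum_i\sigma_i^{2j}\xi_i^2$, and then each $\xi_i^2$, because the $\sigma_i$ are distinct. It is therefore stable under each $\xi_i\partial_i$, and is spanned by monomials. It is also stable under $\partial_i^2$ (Lemma~\ref{lem:laplacian}) and under multiplication by $\xi_i^2$. Hence whether $\xi^\alpha\in\Aa$ depends only on $\alpha$ modulo $2$, and the admissible classes form a group. By duality, $\Aa$ is the algebra of invariants of a group $G'$ of sign changes, and $\Ff_\infty$ is generated by the orbit $G'x_V$.

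The $\bar\phi$ are $\Ff_\infty$-measurable. With (a) and (b), this shows that $x_{V^\perp}$ is independent of $(x_V,z)$ and that $G'\subset G$. If $V'$ is another coordinate subspace with this independence property, then $\sigma(x_{V'})$ is invariant and makes the $\bar\phi$ measurable. So it makes each $\xi_i^2$ measurable, and $V\subset V'$ since $P$ has a density. Similarly, the $\sigma$-algebra generated by $Gx_V$ is invariant and makes the $\bar\phi$ measurable. It is contained in $\Ff_\infty$, hence equal to it by minimality.\qed

\subsection{Proof of Theorem~\ref{thm:depth}}

(i) Completing the square gives
\begin{equation}\label{eq:mehler}
Tf(x)=\EE f(\Gamma x+\Gamma^{1/2}\xi),\qquad\xi\sim\Nn_{0,\Id}.
\end{equation}
If $f$ depends only on $x_{\Kk_k}$, then $Tf$ depends only on $x_{\Gamma\Kk_k}$. For $u\in\Kk_k$, the function $Te^{iu^\top x}$ is a non-zero multiple of $e^{i(\Gamma u)^\top x}$. By induction $\Ff_{k+1}=\sigma(x_{\Gamma\Kk_k})$, and $\range M+\Gamma\Kk_k=\Kk_{k+1}$. The spaces $\Kk_k$ grow strictly until they become stationary, which takes at most $d-p$ steps. Their limit is $\Kk$, because $\Gamma$ and $\Sigma$ have the same eigenspaces. The formula for $\Rr_k$ follows since Gaussian conditional expectations are linear.

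(ii) By separability, $\Ff_\infty$ is generated by a sequence of functions $b_j=L_{g_j}/L$, each measurable for some $\Ff_k$. Consider the entire functions $L_{g_j}(x)L(x')-L_{g_j}(x')L(x)$ on $\CC^{2d}$. On any compact set, the common zeros of a family of entire functions are those of a finite subfamily \cite{Chirka}. So there is an $N$ such that, on the support of $P$, every $b_j$ is a function of $(b_1,\dots,b_N)$, which is continuous by compactness. Thus $\Ff_\infty=\sigma(b_1,\dots,b_N)\subset\Ff_k$ for some $k$.

(iii) Both marginals are standard Gaussians, and $\EE\,st=\frac\omega2e^{-(1+\omega^2)/2}\ne0$. So $\Kk=\RR^2$, and $\Rr_\infty=0$ by Theorem~\ref{thm:main}(ii).

Let $h=1+\frac12\sin(s)\sin(\omega t)$ and $\tau_k=2^{k+1}\pi/\omega$. We have $Tf=T_0(hf)/T_0h$, where $T_0$ is \eqref{eq:mehler} with $\Gamma=\Id/2$. If $f$ is $\tau_k$-periodic in $t$, then $Tf$ is $\tau_{k+1}$-periodic in $t$. By induction, $z$ and the generators of $\Ff_k$ are functions of $(s,\,t\bmod\tau_k)$. So is $h$, and the conditional distribution of $t$ given this pair is therefore the same as under $\Nn_{0,\Id}$. With $\xi\sim\Nn_{0,1}$, we get
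\[
1\ge\Rr_k\ge\EE\operatorname{Var}(\xi\,|\,\xi\bmod\tau_k)>0 .
\]
Finally,
\[
\EE[\xi\,|\,\xi\bmod\tau_k]=\frac{\sum_{j\in\mathbb Z}(\xi+j\tau_k)\,e^{-(\xi+j\tau_k)^2/2}}{\sum_{j\in\mathbb Z}e^{-(\xi+j\tau_k)^2/2}}
\]
is a ratio of Riemann sums, which tends to $0$ uniformly as $\tau_k\to0$. Hence $\Rr_k\to1$.\qed

\section{Technical Lemmas}\label{app:technical}

\subsection{Derivatives along level sets}

\begin{lemma}\label{lem:jets}
Let $c:\RR^d\to\RR^N$ be real-analytic, and let $Q_c(x)$ be the orthogonal projector onto $O_c(x)=\operatorname{span}\{\partial^\alpha c(x):|\alpha|\le2\}$. Then $Q_c$ coincides Lebesgue-a.e.\ with a Borel function of $c$.
\end{lemma}
\begin{proof}
Let $r$ be the maximal rank of the differential of $c$. The case $r=0$ is trivial. Otherwise, select $r$ components of $c$ that form a map $\beta:\RR^d\to\RR^r$ of rank $r$ on an open set of full measure. Cover this set by countably many open sets $\Omega_j$, on each of which $\beta$ can be completed into an analytic chart onto an open box. Since the rank of $c$ is $r$ there, $c=h_j\circ\beta$ on $\Omega_j$, with $h_j$ analytic on the box $\beta(\Omega_j)$. The space $O_c(x)$ does not depend on the chart, so it is spanned by the $\partial^\alpha h_j(\beta(x))$, $|\alpha|\le2$.

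On the intersection of two boxes, which is connected, $h_j$ and $h_l$ either coincide or agree only on a null set. Let $Z\subset\RR^r$ be the union of these null sets. Since $\beta$ is a submersion almost everywhere, $\beta^{-1}(Z)$ is null.

For $v\in\bigcup_jc(\Omega_j)$, let $j$ be the first index with $v\in c(\Omega_j)$, and let $u\in\RR^r$ be the selected components of $v$. Define $\tilde Q(v)$ as the projector onto the span of the $\partial^\alpha h_j(u)$, $|\alpha|\le 2$. This is a Borel function, since the $c(\Omega_j)$ are $\sigma$-compact. If $x\in\Omega_l\setminus\beta^{-1}(Z)$ and $v=c(x)$, then $h_l(u)=v=h_j(u)$ with $u\notin Z$. So $h_l=h_j$ near $u$, and $Q_c(x)=\tilde Q(c(x))$.
\end{proof}

\subsection{Properties of Laplacian algebras}

Orthogonality of polynomials refers to the inner product of App.~\ref{app:fock}, for which $q(\partial)$ is adjoint to multiplication by $q$. The next lemma follows ideas of \cite[Sec.~2]{MR2}.

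\begin{lemma}\label{lem:laplacian}
A Laplacian algebra $\Aa$ is graded, and stable under $a(\partial)$ for all $a\in\Aa$. Moreover:
\begin{enumerate}
\item[(i)] If $f$ is $\sigma(\Aa)$-measurable, $q$ is a polynomial orthogonal to $\Aa$, and $qf$ is integrable, then $\int qf\,dx=0$.
\item[(ii)] Assume $\int e^{R\norm t}|f(t)|\,dt<\infty$ for all $R$. Then $f$ is a.e.\ equal to a $\sigma(\Aa)$-measurable function if and only if all the homogeneous components of $x\mapsto\int e^{x^\top t}f(t)\,dt$ belong to $\Aa$.
\end{enumerate}
\end{lemma}
\begin{proof}
The commutator of $\Delta$ and $\norm x^2$ is $4x^\top\nabla$ plus a constant, so $\Aa$ is graded. If $a\in\Aa$ is homogeneous of degree $j$, the $j$-fold commutator of $\Delta$ with multiplication by $a$ is $2^jj!\,a(\partial)$. So $\Aa$ is stable under $a(\partial)$. By adjunction, its orthogonal $\Aa^\perp$ among polynomials is graded, stable under $\Delta$, and stable under multiplication by $\Aa$.

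(i) Let $q\in\Aa^\perp$ be homogeneous of degree $j$. Its mean on a sphere centered at $0$ is zero if $j$ is odd. If $j$ is even, it is a multiple of the constant $\Delta^{j/2}q\in\Aa^\perp$, and is zero since $1\in\Aa$. Hence $aq$ has zero mean on all these spheres, for all $a\in\Aa$ and $q\in\Aa^\perp$. By the monotone class theorem on each sphere and truncation, the same holds for $fq$ whenever it is integrable on the sphere. We then integrate over the radius.

(ii) The component $\ell_j$ of degree $j$ satisfies $\ip{\ell_j}q=\int qf\,dx$ for $q$ homogeneous of degree $j$. So the condition means that $\int qf\,dx=0$ for all $q\in\Aa^\perp$, and it is necessary by (i). Conversely, assume that it holds. The centered balls belong to $\sigma(\Aa)$, so $f$ has a conditional expectation $f'$ on $\sigma(\Aa)$ for the Lebesgue measure, and $f'$ also has all exponential moments. The function $f-f'$ has zero integral against $\Aa$ by construction, and against $\Aa^\perp$ by (i) and the assumption. All its moments vanish, so its Laplace transform vanishes, and $f=f'$ a.e.
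\end{proof}

\end{document}
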